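\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Universal on-line prediction beyond metric compacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategy for on-line prediction is universal if in the long run it predicts as well as every continuous prediction rule, whatever the data. Such strategies are known to exist when the signal space is a metric compact. This paper determines all compact Hausdorff signal spaces that have one. A universal strategy that is continuous in the current signal exists exactly on the Corson compacts, and one that has a data-independent rate of convergence against each rule exists exactly on the uniform Eberlein compacts. The last statement comes from a result about arbitrary benchmark classes on arbitrary sets: some strategy has a rate against each rule in a class if and only if the class lies in the uniform closure of a single reproducing kernel Hilbert space with a bounded kernel. In particular, every class of finite Littlestone dimension is a countable union of classes with a positive margin.
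\end{abstract}

\section{Introduction}

The first theorem of Vovk's paper \cite{V} says that, when the signals come from a metric compact $\X$, one prediction strategy is asymptotically no worse than any continuous prediction rule. This universal strategy mixes a dense sequence in $C(\X)$, and rates of convergence are then obtained by replacing the sequence with a system of finite nets. Both constructions need $C(\X)$ to be separable, which for a compact Hausdorff space means that $\X$ is metrizable.

The same paper notices that the rival method of defensive forecasting makes no use of compactness. It applies, for example, to non-separable Hilbert spaces of prediction rules. So metrizability is only the limit of the entropy method, and we ask where the limit of the problem itself lies. Which compact signal spaces admit a universal strategy? Which admit one with rates? And can the Banach-space methods discussed in \cite{V}, or any other methods, give rates where Hilbert-space methods give none?

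We begin in \S\ref{sec:general} with a criterion for the possibility of competing with a given benchmark class. It shows, among other things, that linear prediction is possible exactly in Asplund spaces, and it disproves a conjecture of Lu \cite{Lu}. In \S\ref{sec:compact} we use the criterion to answer the first question. The central section is \S\ref{sec:rates}, which answers the other two: whenever rates are possible at all, a single kernel provides them, and for $C(\X)$ this happens exactly when $\X$ is a weakly compact set in a Hilbert space. Two ways in which this result cannot be improved are the subject of \S\ref{sec:limits}. In \S\ref{sec:conclusion} we collect the resulting classification and state some open questions.

Several of our tools come from the theory of non-separable Banach spaces and are credited where they are used. The characterizations of predictability are, as far as we know, new. As in \cite{V}, strategies are not required to be computable or measurable. We use the axiom of choice freely.

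\section{Asymptotic results for general benchmark classes}
\label{sec:general}

For now the signal space $\X$ is any non-empty set. We use the protocol of \cite{V} with observations bounded by $1$.

\medskip
\noindent\textsc{On-line regression protocol}\\
FOR $n=1,2,\dots$:\\
\hspace*{2em}Reality shows a signal $x_n\in\X$.\\
\hspace*{2em}Predictor outputs $\mu_n\in[-1,1]$.\\
\hspace*{2em}Reality reveals an observation $y_n\in[-1,1]$.\\
END FOR.
\medskip

A \emph{rule} is a function $F:\X\to[-1,1]$. The restriction on its values is harmless, since clipping to $[-1,1]$ never increases the loss. A \emph{benchmark class} is a non-empty set of rules. A \emph{strategy} $S$ assigns a rule $S_h$ to each history $h=(x_1,y_1,\dots,x_{n-1},y_{n-1})$ and predicts $\mu_n:=S_h(x_n)$. Its regret against $F$ is
\[
 R_N(F):=\sum_{n=1}^N(y_n-\mu_n)^2-\sum_{n=1}^N(y_n-F(x_n))^2,
\]
and $\overline R_N(F)$ is the supremum of $R_N(F)$ over all data sequences.

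The strategy \emph{competes} with $F$ if $\limsup_N R_N(F)/N\le0$ on every data sequence. It \emph{has a rate} against $F$ if $\limsup_N\overline R_N(F)/N\le0$. A class is \emph{learnable} if one strategy competes with all its members, and \emph{learnable with rates} if one strategy has a rate against each member. The rate may depend on the member, as it does in Theorem 4 of \cite{V}. When $\X$ is a topological space, a strategy is \emph{universal} if it competes with all continuous rules, and \emph{signal-continuous} if every $S_h$ is continuous.

For $A\subseteq\X$ set $\|F\|_A:=\sup_{x\in A}|F(x)|$ (zero for empty $A$), and write $\|F\|:=\|F\|_{\X}$. If all signals lie in $A$, then
\begin{equation}\label{eq:lip}
 |R_N(F)-R_N(G)|\le4N\|F-G\|_A .
\end{equation}

The following notion replaces the dense sequence of \cite{V}. Let $\Phi$ assign a non-empty countable set of rules $\Phi(a)$ to each finite $a\subseteq\X$, and let $\Phi[A]$ be the union of $\Phi(a)$ over the finite $a\subseteq A$. We call $\Phi$ a \emph{generator} for $\F$ if
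\begin{equation}\label{eq:gen}
 \inf_{G\in\Phi[A]}\|F-G\|_A=0
 \qquad\text{for all }F\in\F\text{ and }A\subseteq\X .
\end{equation}

\begin{theorem}\label{thm:general}
A benchmark class is learnable if and only if it has a generator. On a topological space, it is learnable by a signal-continuous strategy if and only if it has a generator consisting of continuous rules. For both ``if'' parts it suffices that (\ref{eq:gen}) hold for countable $A$.
\end{theorem}

\subsection*{Aggregating algorithm}

We will need the following standard fact (\cite{V}, Lemma 1, whose proof applies to strategies as well as to rules).

\begin{lemma}\label{lem:AA}
Let $S^1,S^2,\dots$ be strategies with positive weights $w_i$ summing to $1$. Let $S_h$ be the average of the rules $S^i_h$ with coefficients proportional to $w_ie^{-L_i(h)/8}$, where $L_i(h)$ is the total loss of $S^i$ on $h$. Then, on every history and for every $i$, the total loss of $S$ exceeds that of $S^i$ by at most $8\ln(1/w_i)$.
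\end{lemma}

We call $S$ the \emph{AA mixture} of the $S^i$. The series defining $S_h$ converges uniformly, so mixing preserves signal-continuity.

\subsection*{Proof of Theorem \ref{thm:general}}

Suppose $S$ competes with all $F\in\F$. Let $\Phi(a)$ consist of the rules $S_h$ for the histories $h$ with signals in $a$ and rational observations, including the empty history. Suppose the infimum in (\ref{eq:gen}) exceeds some $\epsilon>0$. Then in every round Reality can choose $x_n\in A$ with $|\mu_n-F(x_n)|>\epsilon$, followed by a rational $y_n$ with $|y_n-F(x_n)|\le\epsilon/4$. Each round adds at least $(3\epsilon/4)^2-(\epsilon/4)^2=\epsilon^2/2$ to the regret, a contradiction.

Conversely, enumerate each $\Phi(a)$ as $G_{a,1},G_{a,2},\dots$, with repetitions if necessary. For a finite set $I$ of rounds and $j\ge1$, let $S^{I,j}$ predict $0$ until all rounds in $I$ are over, and then use the rule $G_{a,j}$ with $a:=\{x_i: i\in I\}$. Take an AA mixture of these countably many strategies. Given a data sequence, $F\in\F$ and $\epsilon>0$, apply (\ref{eq:gen}) to $A:=\{x_1,x_2,\dots\}$. From some round on, one of the $S^{I,j}$ predicts within $\epsilon$ of $F(x_n)$, and so $R_N(F)\le4\epsilon N+O(1)$. Both constructions preserve the continuity of rules.\qed

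\subsection*{Examples}

Call $\F$ \emph{countably separable} if it is separable under $\|\cdot\|_A$ for every countable $A\subseteq\X$.

\begin{corollary}\label{cor:closed}
Every learnable class is countably separable. The converse holds for classes closed in the product topology of $[-1,1]^{\X}$.
\end{corollary}

\begin{proof}
The first statement holds because $\Phi[A]$ is countable when $A$ is.

Let $\F$ be closed and countably separable, and fix a rational $\epsilon>0$. Every non-empty closed $D\subseteq\F$ has a non-empty relatively open subset of $\|\cdot\|$-diameter at most $\epsilon$. Otherwise each non-empty relatively open set would contain the closures of two others whose values at some signal are more than $\epsilon$ apart. Iterating along a binary tree and using compactness, we would find uncountably many rules that are $\epsilon$-separated on a countable set.

Removing one such subset at a time, and taking intersections at limit stages, we obtain a decreasing transfinite sequence of closed sets $D_\alpha$, from $\F$ to $\emptyset$, in which each $D_\alpha\setminus D_{\alpha+1}$ has diameter at most $\epsilon$. By compactness, for each non-empty closed $T\subseteq\F$ there is a largest $\alpha=\alpha(T)$ with $T\cap D_\alpha\ne\emptyset$. This intersection has diameter at most $\epsilon$; choose a rule $G_T$ in it.

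A \emph{box over $a$} is a non-empty set $\{G\in\F: G(x)\in I_x\text{ for }x\in a\}$, where the $I_x$ are closed intervals with rational endpoints. Let $\Phi(a)$ consist of the $G_T$ for all boxes $T$ over $a$ and all rational $\epsilon>0$. Given $F$, $A$ and $\epsilon$, take a box $T\ni F$ over a finite subset of $A$ with the least $\alpha(T)$. Let $x\in A$, and let $I\ni F(x)$ be a closed interval with rational endpoints. By minimality, some $G\in T\cap D_{\alpha(T)}$ has $G(x)\in I$. Hence $G_T(x)$ is within $\epsilon$ of $I$, and so $\|F-G_T\|_A\le\epsilon$.
\end{proof}

Here are three consequences.
\begin{itemize}
\item On a separable space, a class of continuous rules is learnable if and only if it is separable under $\|\cdot\|$. In particular, a separable compact has a universal strategy only if it is metrizable.
\item No strategy competes with $\aleph_1$ experts, that is, with the coordinate rules on $[-1,1]^{\omega_1}$, however large the continuum is. Indeed, give the experts distinct binary sequences as names, and let the $n$th element of $A$ list their $n$th digits.
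\item Let $\X$ be the unit ball of a Banach space $V$. The linear functionals of norm at most $1$ form a learnable class if and only if every separable subspace of $V$ has a separable dual, that is, $V$ is an Asplund space. This follows from the Banach--Alaoglu and Hahn--Banach theorems.
\end{itemize}

Closedness cannot be dropped from Corollary \ref{cor:closed}.

\begin{proposition}\label{prop:ladder}
There is a class of $\{-1,1\}$-valued rules that has only countably many restrictions to each countable set but is not learnable.
\end{proposition}

\begin{proof}
Let $\X:=\omega_1$. For each countable limit ordinal $\delta>0$, let $L_\delta$ be the range of an increasing sequence converging to $\delta$, and let $F_\delta$ be $1$ on $L_\delta$ and $-1$ elsewhere. Since $L_\delta\cap[0,\beta)$ is finite for $\delta>\beta$, there are only countably many restrictions to $[0,\beta)$.

Suppose $\Phi$ is a generator. Choose finite $a_\delta\subseteq[0,\delta)$ and $G_\delta\in\Phi(a_\delta)$ with $\|F_\delta-G_\delta\|_{[0,\delta)}<1$. By Fodor's pressing-down lemma, uncountably many $a_\delta$ lie in one countable interval $[0,\beta]$. Hence $G_\delta=G_{\delta'}$ for some $\delta<\delta'$. But then the infinite set $L_\delta$ equals the finite set $L_{\delta'}\cap[0,\delta)$.
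\end{proof}

\subsection*{Comparison with known results}

Regret that is sublinear uniformly over a class is characterized by the sequential fat-shattering dimension \cite{RST}. For binary classes, Bousquet et al.\ \cite{BHMVY} characterize the possibility of making finitely many mistakes on every sequence whose finite parts are realizable. This depends only on the closure of the class, and Corollary \ref{cor:closed} is a real-valued, agnostic counterpart of their theorem. Its proof combines their use of ordinal ranks with Namioka's fragmentability argument \cite{Na}. Generators for linear functionals were used to characterize Asplund spaces in \cite{CF}, and the first half of the proof of Theorem \ref{thm:general} is a relative of the locking-sequence argument of \cite{BB}.

Lu \cite{Lu} calls a binary class \emph{consistent} if one algorithm makes finitely many mistakes on every sequence labelled by a member of the class. He shows that no infinite mistake tree can then have uncountably many realizable branches, and conjectures the converse. Consistency is equivalent to having a generator. In one direction the proof of Theorem \ref{thm:general} applies with $y_n:=F(x_n)$. In the other, list the $S^{I,j}$ so that each occurs infinitely often, follow the signs of their predictions, and pass to the next one after each mistake. Since a tree involves only countably many signals, Proposition \ref{prop:ladder} refutes the conjecture.

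\section{Compact signal spaces}
\label{sec:compact}

From now on topological spaces are Tychonoff. A \emph{Corson compact} is a space homeomorphic to a compact subset of some product $\mathbb R^\Gamma$ all of whose points have countable support. A space is \emph{countably tight} if each point in the closure of a set is in the closure of a countable subset of it. First countable spaces and Corson compacts are countably tight.

A \emph{full retractional skeleton} on a countably compact space $\Y$ is a family of continuous retractions $r_s:\Y\to\Y$, indexed by a directed partially ordered set, such that:
\begin{itemize}
\item the ranges $r_s(\Y)$ are metrizable compacts and cover $\Y$;
\item $r_s=r_sr_t=r_tr_s$ for $s\le t$;
\item each increasing sequence $(s_n)$ has a supremum $t$, and $r_{s_n}\to r_t$ pointwise.
\end{itemize}
A compact space has a full retractional skeleton if and only if it is Corson (\cite{Cu}, Theorem 3.11).

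\begin{theorem}\label{thm:compact}
Let $\X$ be a compact Hausdorff space.
\begin{enumerate}
\item[(a)] $\X$ has a signal-continuous universal strategy if and only if it is Corson.
\item[(b)] $\X$ has a universal strategy if and only if it is a continuous image of a countably compact space with a full retractional skeleton.
\item[(c)] If $\X$ is countably tight, it has a universal strategy if and only if it is Corson.
\end{enumerate}
\end{theorem}

The spaces in (b) were studied by Somaglia \cite{So}, who calls them weakly non-commutative Corson. The theorem is proved after two lemmas.

\subsection*{Saturated classes}

A strategy may use rules that look nothing like those it competes with. The first lemma, which we will need again in \S\ref{sec:rates}, repairs this. Put $\dist_A(G,\F):=\inf_{F\in\F}\|G-F\|_A$ and
\[
 d(G):=\sup\{\dist_B(G,\F): B\subseteq\X\text{ countable}\}.
\]
The \emph{saturation} of $\F$ is the class $\widetilde\F\supseteq\F$ of all rules $G$ with $d(G)=0$.

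\begin{lemma}\label{lem:sat}
A strategy that competes with (has a rate against) each member of $\F$ competes with (has a rate against) each member of $\widetilde\F$. If $\F$ is learnable, then $\widetilde\F$ has a generator consisting of members of $\widetilde\F$.
\end{lemma}

\begin{proof}
Either kind of failure against $G\in\widetilde\F$ means that, for some $\delta>0$, we have $R_N(G)>\delta N$ for infinitely many $N$, on one data sequence or on a countable family of them. The signals involved form a countable set $B$. By (\ref{eq:lip}), the same failure occurs against any $F\in\F$ with $\|F-G\|_B<\delta/8$.

By Theorem \ref{thm:general}, $\widetilde\F$ has a generator $\Phi$. For all rules $G,G'$ choose a countable set $B=B(G,G')$ with
\[
 \dist_B(G,\F)=d(G),\qquad \|G-G'\|_B=\|G-G'\|.
\]
This is possible because both left-hand sides increase with $B$. For $A\subseteq\X$, let $A'$ be the union of $A$ and all $B(G,G')$ with $G,G'\in\Phi[A]$, and let $A^*:=A\cup A'\cup A''\cup\cdots$. Each point of $A'$ belongs to $a'$ for some finite $a\subseteq A$. It follows that $(A^*)'=A^*$ and that each finite subset of $A^*$ lies in $a^*$ for some finite $a\subseteq A$. Each such $a^*$ is countable.

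For every rule $G$ and $j\ge1$ choose $G^{(j)}\in\widetilde\F$ with $\|G-G^{(j)}\|\le\dist_{\X}(G,\widetilde\F)+1/j$. We claim that
\[
 \Psi(a):=\{G^{(j)}: G\in\Phi[a^*],\ j\ge1\}
\]
is a generator. Given $F\in\widetilde\F$ and $A$, take $G_k\in\Phi[A^*]$ with $\|F-G_k\|_{A^*}\to0$. Since $\|G_k-G_l\|=\|G_k-G_l\|_{A^*}$, the $G_k$ converge uniformly on $\X$ to a rule $G$, which equals $F$ on $A^*$. With $B:=B(G_k,G_k)\subseteq A^*$ we have $\dist_B(F,\F)=0$, and so
\[
 d(G_k)=\dist_B(G_k,\F)\le\|G_k-F\|_{A^*}\to0 .
\]
As $d$ is $1$-Lipschitz, $G\in\widetilde\F$. Therefore the rules $G_k^{(k)}\in\Psi[A]$ also converge uniformly to $G$.
\end{proof}

\subsection*{Retractions}

The argument for the next lemma follows the constructions of retractions from elementary submodels in \cite{Ba,Ku,CK}; see especially \cite{CK}, Theorem 4.1.

\begin{lemma}\label{lem:skeleton}
A countably compact space $\Y$ has a signal-continuous universal strategy if and only if it has a full retractional skeleton.
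\end{lemma}

\begin{proof}
Given the strategy, let $\Phi$ be a generator for the continuous rules that consists of continuous rules. Call a countable $A\subseteq\Y$ \emph{rich} if, for all $G_1,\dots,G_k\in\Phi[A]$, the image of $A$ under $(G_1,\dots,G_k)$ is dense in the image of $\Y$. Adding countably many points countably many times, we can enlarge any countable set to a rich one. The union of an increasing sequence of rich sets is rich.

For rich $A$ consider the evaluation map $q_A:\Y\to[-1,1]^{\Phi[A]}$. It sends closed sets to compact sets, because countably compact subsets of a metrizable space are compact. It is injective on $\overline A$: two distinct points of $\overline A$ receive the values $1$ and $-1$ from some continuous rule $F$, and any $G\in\Phi[A]$ with $\|F-G\|_A<1$ separates them. By richness, $q_A(\overline A)=q_A(\Y)$. Thus $q_A|_{\overline A}$ is a homeomorphism onto a metrizable compact, and $r_A:=(q_A|_{\overline A})^{-1}q_A$ is a retraction onto $\overline A$.

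For rich $A\subseteq B$ we have $r_Br_A=r_A$, and $r_Ar_B=r_A$ because $q_Ar_B=q_A$. If rich sets $A_n$ increase to $A$, then each $G\in\Phi[A]$ satisfies $G(r_{A_n}y)=G(y)=G(r_Ay)$ for large $n$, whence $r_{A_n}y\to r_Ay$. So the $r_A$ form a full retractional skeleton.

Conversely, given a skeleton, choose by induction on $|a|$ indices $s(a)$, increasing in $a$, with $a\subseteq r_{s(a)}(\Y)$. Let $\Phi(a)$ be a countable uniformly dense set among the rules $f\circ r_{s(a)}$, where $f$ is a continuous rule on $r_{s(a)}(\Y)$. Write a countable $A$ as an increasing union of finite sets $a_n$, and let $t:=\sup_n s(a_n)$. The functions $f\circ r_{s(a_n)}$, for all $n$ and all continuous real $f$, form an algebra containing the constants. It separates the points of the compact $r_t(\Y)\supseteq A$, since $r_{s(a_n)}y\to y$ there. The Stone--Weierstrass theorem and clipping give (\ref{eq:gen}) for $A$, and Theorem \ref{thm:general} applies.
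\end{proof}

\subsection*{Proof of Theorem \ref{thm:compact}}

Part (a) follows from Lemma \ref{lem:skeleton} and the result quoted from \cite{Cu}. Let $\F$ be the class of continuous rules on $\X$. Each member of $\widetilde\F$ has a continuous restriction to every countable set. If $\X$ is countably tight, this implies $\widetilde\F=\F$. Lemma \ref{lem:sat} and Theorem \ref{thm:general} then turn any universal strategy into a signal-continuous one, which proves (c).

For (b), first let $\pi:\Y\to\X$ be a continuous surjection from a countably compact space with a full retractional skeleton. Feed a preimage of each signal to a universal strategy for $\Y$. This competes with $F$ because $F\circ\pi$ is continuous.

Now suppose $\X$ has a universal strategy. Let $\Y$ be the set $\X$ with the weakest topology making all members of $\widetilde\F$ continuous. It is Tychonoff, and the identity map $\Y\to\X$ is continuous. Let $B$ be countable and let $\overline B$ be its closure in $\X$. By Corollary \ref{cor:closed} and Tietze's theorem, $C(\overline B)$ is separable, so $\overline B$ is metrizable. Hence all members of $\widetilde\F$ are continuous on $\overline B$, and the two topologies agree there.

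Thus every countable subset of $\Y$ lies in a compact subset, and $\Y$ is countably compact. By Tietze's theorem again, a continuous rule on $\Y$ agrees on $\overline B$ with a member of $\F$. So the continuous rules on $\Y$ are exactly the members of $\widetilde\F$. Lemma \ref{lem:sat}, Theorem \ref{thm:general} and Lemma \ref{lem:skeleton} now give $\Y$ a full retractional skeleton.\qed

\subsection*{Examples}

Every weakly compact set in a Banach space is Corson \cite{AL}, and so has a signal-continuous universal strategy.

The ordinal interval $[0,\omega_1]$ is not countably tight, hence not Corson. It is a continuous image of the disjoint sum of a point and $[0,\omega_1)$, and the maps $\xi\mapsto\min(\xi,\alpha)$, $\alpha<\omega_1$, extended to fix the extra point, form a full retractional skeleton on this sum. So universal prediction on $[0,\omega_1]$ is possible, but only by using discontinuous rules.

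Finally, take $\omega_1$ with the discrete topology, attach a new limit point to each sequence $L_\delta$ of Proposition \ref{prop:ladder}, and form the one-point compactification. Countable sets have countable closures in this space. Every sequence of signals therefore stays in a metric compact, on which the theorem of \cite{V} applies. Yet there is no universal strategy, since each $F_\delta$ extends to a continuous rule.

\section{Rates of convergence}
\label{sec:rates}

Let $\X$ again be any set. A family $\U$ of its subsets is \emph{$\sigma$-disjoint} if $\U=\bigcup_{i\ge1}\U_i$, where each $\U_i$ consists of pairwise disjoint sets. A function is \emph{$\U$-simple} if it has the form $g(\one_{U_1},\dots,\one_{U_k})$ with $U_1,\dots,U_k\in\U$ and $g:\{0,1\}^k\to\mathbb R$. One can think of $\U_i$ as a categorical attribute of the signal, possibly with uncountably many values. Simple functions are then finite decision trees whose tests ask whether an attribute takes a given value. We abbreviate ``reproducing kernel Hilbert space'' to RKHS.

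\begin{theorem}\label{thm:rates}
For any benchmark class $\F$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\F$ is learnable with rates;
\item[(b)] for some $\sigma$-disjoint family $\U$, each $F\in\F$ is a uniform limit of $\U$-simple functions;
\item[(c)] $\F$ lies in the uniform closure of an RKHS with a bounded kernel;
\item[(d)] for some strategy, each $F\in\F$ is a uniform limit of rules $G$ satisfying $\overline R_N(G)=O(\log N)$.
\end{enumerate}
\end{theorem}

\subsection*{Rates exclude long threshold patterns}

Fix a strategy. For $\epsilon>0$ and $m\ge1$ let $W_{\epsilon,m}$ be the set of rules $F$ with $\overline R_m(F)\le\epsilon^2m/30$. If the strategy has a rate against $F$, then $F\in W_{\epsilon,m}$ for all large $m$. The next lemma is a version of the familiar fact that thresholds force mistakes by binary search \cite{Li}.

\begin{lemma}\label{lem:threshold}
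There is an integer $L=L(\epsilon,m)$ for which no rules $F_i,G_i\in W_{\epsilon,m}$ and signals $z_i$, $i=1,\dots,L$, satisfy
\begin{equation}\label{eq:pattern}
 |F_i(z_j)-G_i(z_j)|>2\epsilon\ \text{ for }i<j,\qquad
 |F_i(z_j)-G_i(z_j)|\le\epsilon\ \text{ for }i>j .
\end{equation}
\end{lemma}

\begin{proof}
Suppose (\ref{eq:pattern}) holds, and fix a finite $\epsilon/20$-net in $[-1,1]$. Colour each pair $i<j$ by the points $u,v,u',v'$ of the net nearest to $F_i(z_j)$, $F_j(z_i)$, $G_i(z_j)$, $G_j(z_i)$, respectively. If $L$ is large enough, Ramsey's theorem gives $2^{m+1}$ indices all of whose pairs have one colour. Renumber them $1,\dots,2^{m+1}$. We have $|u-u'|>1.9\epsilon$ and $|v-v'|\le1.1\epsilon$, so $|u-v|+|u'-v'|>0.8\epsilon$. By symmetry we may assume $|u-v|>0.4\epsilon$.

Reality starts with the $2^m$ rules $F_i$ with odd $i$. In each round she shows $z_j$ for the even $j$ that splits the remaining indices into equal halves. The lower half predict within $\epsilon/20$ of $u$, and the upper half within $\epsilon/20$ of $v$. She reveals whichever of $u,v$ is farther from $\mu_n$ and keeps the corresponding half. The regret against the rule that survives $m$ rounds is at least $(0.2^2-0.05^2)\epsilon^2m>\epsilon^2m/30$, a contradiction.
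\end{proof}

\subsection*{Proof of Theorem \ref{thm:rates}}

\emph{(a) implies (b).} Fix a strategy that has rates against $\F$. By Lemma \ref{lem:sat} it has rates against $\widetilde\F$, and $\widetilde\F$ has a generator $\Phi$ with values in $\widetilde\F$. We prove that every $\E\subseteq\widetilde\F$ satisfies (b), by induction on its cardinality $\kappa$. If $\E$ is countable, the countably many sets $\{F>q\}$, with $F\in\E$ and $q$ rational, will do.

Let $\kappa$ be uncountable. There are increasing sequences $A_\alpha\subseteq\X$ and $\E_\alpha\subseteq\widetilde\F$, $\alpha<\kappa$, of cardinality at most $\max(\aleph_0,|\alpha|)$, with unions taken at limit stages, such that $\E\subseteq\bigcup_\alpha\E_\alpha$ and:
\begin{enumerate}
\item[(i)] $\Phi[A_\alpha]\subseteq\E_\alpha$;
\item[(ii)] for all $F_1,\dots,F_k\in\E_\alpha$, the image of $A_\alpha$ under $(F_1,\dots,F_k)$ is dense in the image of $\X$.
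\end{enumerate}
Indeed, each condition asks for countably many new elements per finite tuple of old ones. So both can be enforced in countably many steps, at stage $0$ and after adding the next member of $\E$, and both survive increasing unions. By the inductive hypothesis, $\E_{\alpha+1}$ satisfies (b) with some family $\U^\alpha=\bigcup_i\U^\alpha_i$. We may assume $\X\in\U^\alpha$.

The union of the $\U^\alpha$ need not be $\sigma$-disjoint, so we restrict each of them to the places where it is needed. For rational $\epsilon>0$ and $m\ge1$, let $V^\alpha_{\epsilon,m}$ be the set of all $x$ such that
\[
 |F(x)-G(x)|>2\epsilon
 \quad\text{for some }F,G\in\E_{\alpha+1}\cap W_{\epsilon,m}
 \text{ with }\|F-G\|_{A_\alpha}\le\epsilon .
\]
For fixed $\epsilon$ and $m$, each $x$ belongs to $V^\alpha_{\epsilon,m}$ for fewer than $L=L(\epsilon,m)$ values of $\alpha$. Suppose, to the contrary, that it does so for $\alpha_1<\dots<\alpha_L$, with witnesses $F_i,G_i$. By (ii) there is $z_j\in A_{\alpha_j+1}$ with $|F_i(z_j)-G_i(z_j)|>2\epsilon$ for all $i\le j$, since $x$ satisfies these strict inequalities. For $i>j$ we have $z_j\in A_{\alpha_i}$, and so $|F_i(z_j)-G_i(z_j)|\le\epsilon$. This contradicts Lemma \ref{lem:threshold}.

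Hence $V^\alpha_{\epsilon,m}$ splits into \emph{finitely many} pieces $V^\alpha_{\epsilon,m,l}$, $1\le l<L$, the $l$th of which consists of the points $x$ for which $\alpha$ is the $l$th smallest $\beta$ with $x\in V^\beta_{\epsilon,m}$. For fixed $\epsilon,m,l$ these pieces are disjoint for different $\alpha$. So for fixed $\epsilon,m,l,i$ the family
\[
 \{U\cap V^\alpha_{\epsilon,m,l}:\ \alpha<\kappa,\ U\in\U^\alpha_i\}
\]
is disjoint. Let $\U$ be the union of these countably many families and $\U^0$. It is $\sigma$-disjoint. Let $\mathcal A$ be the uniform closure of the algebra of $\U$-simple functions.

We show by induction on $\alpha$ that $\E_\alpha\subseteq\mathcal A$. This is clear for $\alpha=0$ and at limit stages. Let $F\in\E_{\alpha+1}$ and let $\epsilon>0$ be rational. By (\ref{eq:gen}) and (i), some $G\in\E_\alpha\subseteq\mathcal A$ has $\|F-G\|_{A_\alpha}\le\epsilon$. Choose $m$ with $F,G\in W_{\epsilon,m}$ and put $V:=V^\alpha_{\epsilon,m}$. If $f$ is $\U^\alpha$-simple, then $f\one_V$ is a finite sum of $\U$-simple functions, one for each piece of $V$. Therefore $\one_V$ and $F\one_V$ belong to $\mathcal A$, and so does
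\[
 F\one_V+G(1-\one_V).
\]
By the definition of $V$, this function is within $2\epsilon$ of $F$ everywhere. As $\epsilon$ is arbitrary, $F\in\mathcal A$.

\medskip\noindent\emph{(b) implies (c).} Adding $\X$ and all finite intersections to $\U$ leaves it $\sigma$-disjoint, and makes every simple function a finite linear combination of indicators of members of $\U$. Define
\begin{equation}\label{eq:feature}
 \phi(x):=\bigl(2^{-i/2}\one_U(x)\bigr)_{i\ge1,\ U\in\U_i}.
\end{equation}
This vector has $\ell_2$ norm at most $1$. The RKHS with kernel $\langle\phi(x),\phi(x')\rangle$ consists of the functions $\langle\theta,\phi(\cdot)\rangle$, and so contains all simple functions.

\medskip\noindent\emph{(b) implies (d).} Give positive weights $w$, summing to $1$, to the tuples $(k,i_1,\dots,i_k,g)$ with $g:\{0,1\}^k\to[-1,1]\cap\mathbb Q$. For each such tuple and all $n_1,\dots,n_k\ge1$, consider the strategy that predicts $g(b_1,\dots,b_k)$ in round $n$, where $b_j=1$ exactly when $n\ge n_j$ and $x_n,x_{n_j}$ lie in the same member of $\U_{i_j}$. Give it the weight $w\prod_j(n_j(n_j+1))^{-1}$, and take the AA mixture.

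Let $G=g(\one_{U_1},\dots,\one_{U_k})$ with $U_j\in\U_{i_j}$. Given $N$ rounds of data, let $n_j$ be the first round whose signal is in $U_j$, or $N+1$ if there is none. The corresponding strategy agrees with $G$ in all $N$ rounds, so
\[
 \overline R_N(G)\le16k\ln(N+2)+8\ln(1/w).
\]
By clipping and rounding, each $F\in\F$ is a uniform limit of such $G$.

\medskip\noindent\emph{Each of (c) and (d) implies (a).} By (\ref{eq:lip}), the rules against which a strategy has a rate form a uniformly closed set. This settles (d). For (c) we use Theorem 1 of \cite{V2}: if $\mathcal H$ is an RKHS with $\K(x,x)\le c^2$ for all $x$, some strategy has regret at most $2\sqrt{c^2+1}\,(\|H\|_{\mathcal H}+1)\sqrt N$ against every $H\in\mathcal H$, for all $N$. If $\|F-H\|\le\epsilon\le1$, the losses of the rule $F$ and of $H$ differ by at most $5\epsilon$ per round. Hence $\limsup_N\overline R_N(F)/N\le5\epsilon$, and $\epsilon$ is arbitrary.\qed

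\subsection*{Continuous and binary prediction rules}

A \emph{uniform Eberlein compact} is a space homeomorphic to a weakly compact subset of a Hilbert space.

\begin{corollary}\label{cor:UE}
For a compact Hausdorff space $\X$ the following are equivalent:
\begin{enumerate}
\item[(a)] some strategy has a rate against every continuous rule;
\item[(b)] $\X$ is uniform Eberlein;
\item[(c)] some RKHS with a bounded kernel is a dense subset of $C(\X)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). Take $\phi$ from (\ref{eq:feature}) and let $Z$ be the weak closure of $\phi(\X)$, which is weakly compact. Each $F\in C(\X)$ is a uniform limit of functions $\langle\theta_k,\phi(\cdot)\rangle$. The functions $\langle\theta_k,\cdot\rangle$ then converge uniformly on $Z$ to the unique $\widehat F\in C(Z)$ with $F=\widehat F\circ\phi$. The map $F\mapsto\widehat F$ is an isometric unital homomorphism of algebras, so $\X$ is a continuous image of $Z$ by Gelfand duality. Hausdorff continuous images of uniform Eberlein compacts are uniform Eberlein \cite{BRW}. This gives (b).

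If $\X$ is weakly compact in a Hilbert space, the kernel $e^{\langle x,x'\rangle}$ is bounded and weakly continuous in each argument, so its RKHS lies in $C(\X)$. It contains the polynomials in finitely many coordinates, which are dense by the Stone--Weierstrass theorem. Thus (b) implies (c), and (c) implies (a) by Theorem \ref{thm:rates}.
\end{proof}

Recall that the Littlestone dimension of a binary class is the least $d$ such that some algorithm makes at most $d$ mistakes on every sequence labelled by a member of the class \cite{Li}.

\begin{corollary}\label{cor:margin}
A class $\F$ of $\{-1,1\}$-valued rules is a countable union of classes of finite Littlestone dimension if and only if there is a map $\phi$ from $\X$ to the unit ball of a Hilbert space such that each $F\in\F$ equals $\langle\theta_F,\phi(\cdot)\rangle$ for some vector $\theta_F$.
\end{corollary}

\begin{proof}
Given $\phi$, the Perceptron makes at most $c^2$ mistakes on the subclass where $\|\theta_F\|\le c$.

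Conversely, we use the experts of \cite{BPS}. For each class in the union and each finite set of rounds, run the mistake-bounded algorithm, reverse its prediction in those rounds, and feed it the resulting predictions as labels. If $F$ belongs to a class of dimension $d$, then an expert with at most $d$ reversals, all in rounds up to $N$, agrees with $F$ in the first $N$ rounds. Mixing with weights as in the proof of Theorem \ref{thm:rates}(d) gives $\overline R_N(F)=O(\log N)$. So Theorem \ref{thm:rates}(b) holds. Each $F$ is then the sign of a simple function, hence is simple itself, and (\ref{eq:feature}) is the required map.
\end{proof}

\subsection*{Comparison with known results}

Lu \cite{Lu} proved that a binary class admits a mistake bound depending only on the target rule if and only if it is a countable union of classes of finite Littlestone dimension. By Corollary \ref{cor:margin}, the Perceptron with a suitable kernel always achieves such a bound. This is in contrast with bounds uniform over the class, for which finite Littlestone dimension does not give a positive margin (see the proof of Proposition \ref{prop:Borel} below).

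The closest results in functional analysis are due to Fabian, Godefroy and Zizler \cite{FGZ} and to Raja \cite{Ra}. The former show that a Banach space has an equivalent uniformly G\^ateaux smooth norm exactly when its dual ball is uniform Eberlein, and the latter relates such norms to generation by super weakly compact sets. For the uniformly convex benchmark spaces of \cite{V}, Proposition 1, condition (c) of Theorem \ref{thm:rates} can be deduced from \cite{FGZ}. Our transfinite induction is modelled on the projectional resolutions used in that theory, and condition (b) on the description of uniform Eberlein compacts in \cite{BRW}. Theorem \ref{thm:rates} assumes no convexity, topology or norm, only the existence of a strategy.

\section{Two limitations}
\label{sec:limits}

On a metric compact, Lemma \ref{lem:AA} gives bounded regret against a dense set of rules. The logarithm in Theorem \ref{thm:rates}(d) is the unavoidable cost of non-separability.

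\begin{proposition}\label{prop:log}
For every strategy, the set of rules $F$ with $\|F\|\le1/2$ and $\limsup_N\overline R_N(F)/\ln N<1/5$ is separable under $\|\cdot\|$.
\end{proposition}

\begin{proof}
Otherwise, for some $\epsilon>0$, it contains uncountably many rules at distances greater than $\epsilon$ from each other. For some $N_0$, infinitely many of them satisfy $\overline R_N(F)\le\frac15\ln N$ for all $N\ge N_0$. Take $k$ of these. For each pair choose a signal at which the two rules differ by more than $\epsilon$, and show it $k$ times. This takes $N=k\binom k2\le k^3$ rounds.

Draw $F$ uniformly from the $k$ rules and, given $F$, let $y_n\in\{-1,1\}$ be independent with means $F(x_n)$. By Hoeffding's inequality, the observations identify $F$ with probability tending to $1$ as $k\to\infty$. By Fano's inequality, their mutual information $I$ with $F$ is at least $(1-o(1))\ln k$.

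Let $\nu_n\in[-1/2,1/2]$ be the mean of $F(x_n)$ given $y_1,\dots,y_{n-1}$. The Kullback--Leibler divergence between the distributions on $\{-1,1\}$ with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. By the chain rule,
\[
 \mathbb E R_N(F)=\sum_{n=1}^N\mathbb E(\mu_n-F(x_n))^2
 \ge\sum_{n=1}^N\mathbb E(\nu_n-F(x_n))^2
 \ge\tfrac34 I\ge\left(\tfrac14-o(1)\right)\ln N ,
\]
a contradiction for large $k$.
\end{proof}

Thus if every continuous rule on a compact $\X$ is a uniform limit of rules with regret $o(\log N)$, then $C(\X)$ is separable and $\X$ is metrizable.

The second limitation explains why the proof of Theorem \ref{thm:rates} is not constructive.

\begin{proposition}\label{prop:Borel}
There is a Borel-parameterized binary class of Littlestone dimension at most $2$ on a Polish space for which no kernel in Theorem \ref{thm:rates}(c) is Borel.
\end{proposition}

\begin{proof}
Let $\Bbbk$ be the algebraic closure of the two-element field, a countable set with the discrete topology. Let $P:=\Bbbk[[t]]$ be the ring of formal power series, with the product topology, and let $\X:=P^2$. For $a,b\in P$ let $F_{a,b}$ be $1$ on the line $\{(u,au+b):u\in P\}$ and $-1$ elsewhere. Two points lie on at most one line, so the Littlestone dimension is at most $2$.

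Suppose a Borel kernel $\K$, which we may assume bounded by $1$, has an RKHS $\mathcal H$ satisfying (c). Let $E_c$ be the set of $(a,b)$ such that $\|F_{a,b}-H\|\le1/2$ for some $H$ with $\|H\|_{\mathcal H}\le c$. By weak compactness it is enough that such an $H$ exist on each finite tuple of signals. That is a closed condition on the Gram matrix and the values of $F_{a,b}$. Hence $E_c$ is coanalytic and has the Baire property.

The sets $E_1,E_2,\dots$ cover $P^2$, so some $E_c$ is comeagre in a coset of $(t^nP)^2$ for some $n$. Intersecting countably many translates, we find $(a,b)$ such that $(a+t^n\alpha,b+t^n\beta)\in E_c$ for all $\alpha,\beta\in\Bbbk$. For $u,v\in\Bbbk$, the line with these parameters contains the point $(u,au+b+t^nv)$ if and only if $v=\alpha u+\beta$.

Restrict $\alpha,\beta,u,v$ to a subfield with $q$ elements. We finish with the usual spectral bound on the margin. Let $Q$ be the $q^2\times q^2$ incidence matrix of these lines $\ell$ and points $p$, with $1/q$ subtracted from every entry. Then $QQ^{\mathsf T}=qI-B$, where $B_{\ell\ell'}$ is $1$ if $\ell,\ell'$ have the same slope and $0$ otherwise. As $B$ is positive semidefinite, $Q$ has operator norm at most $\sqrt q$. If $H_\ell$ witnesses that $\ell$ is in $E_c$, then
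\[
 q^3-q^2=\frac12\sum_{\ell,p}|Q_{\ell p}|
 \le\sum_{\ell,p}Q_{\ell p}\,\langle H_\ell,\K(\cdot,p)\rangle_{\mathcal H}
 \le c\,q^{5/2},
\]
which fails for large $q$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Compact Hausdorff signal spaces fall into five types, each of which occurs:
\begin{enumerate}
\item[(I)] On metrizable spaces, one strategy has bounded regret against a dense set of continuous rules.
\item[(II)] On the other uniform Eberlein compacts, such as the unit ball of a non-separable Hilbert space in its weak topology, the continuous rules can be approximated by rules with regret $O(\log N)$, but not by rules with regret $o(\log N)$.
\item[(III)] On the other Corson compacts, such as the weakly compact set constructed in \cite{BS}, there is a signal-continuous universal strategy, but every strategy lacks a rate against some continuous rule.
\item[(IV)] On the other spaces of Theorem \ref{thm:compact}(b), such as $[0,\omega_1]$, universal strategies exist but must use discontinuous rules.
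\item[(V)] On all remaining spaces, such as $[-1,1]^{\omega_1}$, universal prediction is impossible.
\end{enumerate}
The method of metric entropy covers exactly type I, and bounded kernels cover exactly types I and II.

We leave the following questions open:
\begin{itemize}
\item Is there a natural performance guarantee that characterizes the weakly compact subsets of general Banach spaces? They lie between the uniform Eberlein and the Corson compacts.
\item Which Borel benchmark classes admit a Borel kernel in Theorem \ref{thm:rates}?
\item The kernel of Theorem \ref{thm:rates} preserves the existence of a rate against each rule, but the proof gives no control over its speed. When can polynomial rates be preserved?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AL} D. Amir and J. Lindenstrauss. The structure of weakly compact sets in Banach spaces. \emph{Annals of Mathematics}, 88, 1968.
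\bibitem{Ba} I. Bandlow. A characterization of Corson-compact spaces. \emph{Commentationes Mathematicae Universitatis Carolinae}, 32, 1991.
\bibitem{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BRW} Y. Benyamini, M. E. Rudin, and M. Wage. Continuous images of weakly compact subsets of Banach spaces. \emph{Pacific Journal of Mathematics}, 70, 1977.
\bibitem{BS} Y. Benyamini and T. Starbird. Embedding weakly compact sets into Hilbert space. \emph{Israel Journal of Mathematics}, 23, 1976.
\bibitem{BB} L. Blum and M. Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control}, 28, 1975.
\bibitem{BHMVY} O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021. arXiv:2011.04483.
\bibitem{Cu} M. C\'uth. Noncommutative Valdivia compacta. \emph{Commentationes Mathematicae Universitatis Carolinae}, 55:53--72, 2014.
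\bibitem{CF} M. C\'uth and M. Fabian. Asplund spaces characterized by rich families and separable reduction of Fr\'echet subdifferentiability. \emph{Journal of Functional Analysis}, 270, 2016.
\bibitem{CK} M. C\'uth and O. F. K. Kalenda. Monotone retractability and retractional skeletons. \emph{Journal of Mathematical Analysis and Applications}, 423, 2015. arXiv:1403.4480.
\bibitem{FGZ} M. Fabian, G. Godefroy, and V. Zizler. The structure of uniformly G\^ateaux smooth Banach spaces. \emph{Israel Journal of Mathematics}, 124, 2001.
\bibitem{Ku} W. Kubi\'s. Banach spaces with projectional skeletons. \emph{Journal of Mathematical Analysis and Applications}, 350, 2009.
\bibitem{Li} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{Lu} Z. Lu. When is inductive inference possible? In \emph{NeurIPS}, 2024. arXiv:2312.00170.
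\bibitem{Na} I. Namioka. Radon--Nikod\'ym compact spaces and fragmentability. \emph{Mathematika}, 34, 1987.
\bibitem{Ra} M. Raja. Super WCG Banach spaces. \emph{Journal of Mathematical Analysis and Applications}, 439, 2016.
\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{So} J. Somaglia. On the class of continuous images of non-commutative Valdivia compacta. \emph{Topology and its Applications}, 210, 2016.
\bibitem{V2} V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. arXiv report, 2005.
\bibitem{V} V. Vovk. Metric entropy in competitive on-line prediction. arXiv report, September 2006.
\end{thebibliography}

\end{document}
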